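\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exm}{Example}
\numberwithin{exm}{section}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TD}{\mathcal{T}_{\mathcal{D}}}
\DeclareMathOperator{\tr}{tr}

\title{\bf\large CONDITIONAL SCREENING VIA LEAST SQUARES PROJECTION:\\ A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Jiang and Lan (2019) state that conditional screening via ordinary least squares projection (COLP) has the sure screening property with no condition on the covariances between the predictors and the response. We show that this theorem is false, in both its threshold form and its ranking form, so it cannot be proved at full strength. We then give a short, self-contained proof of a corrected theorem. When $p/n$ stays bounded away from one, each COLP estimate concentrates around an explicit population ridge coefficient. This yields a necessary and sufficient condition for the threshold form and two-sided bounds on the model size needed in the ranking form, with a probability exponent at least as large as the one originally stated. For $p\ge n^{3/2}$, the condition is the conditional linear covariance assumption that COLP was meant to avoid. The proof uses one rank-one identity and standard Gaussian tail bounds.
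\end{abstract}

\section{Introduction}

In a regression with many more predictors than observations, it is common to discard most predictors by a cheap rule before fitting a model. Such a rule has the sure screening property if it keeps every active predictor with probability tending to one. \cite{SIS} introduced this property and proved it for sure independence screening (SIS), assuming that each active predictor has a sizeable covariance with the response. When some active predictors are known in advance, the conditional version of SIS due to \cite{CSIS} needs the same assumption for conditional linear covariances.

\cite{HOLP} proposed to remove the covariance assumption by ranking the entries of the minimum-norm least squares solution, a method called HOLP. \cite{COLP} adapted it to known active predictors under the name COLP. Their main result, Theorems 1 and 2 of their paper, asserts sure screening for normal designs under bounds on the sparsity, the smallest coefficient, the condition number and the conditional variance of the response. The argument uses distributions on the Stiefel manifold, and imports from \cite{HOLP} a bound on the off-diagonal entries of a random projection. The HOLP paper was later corrected by \cite{WLB}. We have not had access to the text of that correction, and we claim no priority for noticing a problem in the analysis of HOLP.

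Our aim was a simpler proof of the COLP theorem at full strength. That aim cannot be met, because one pair of correlated predictors is enough to refute the theorem. We prove instead that COLP estimates a population ridge coefficient, entry by entry, and read off from this when its screening conclusions hold. The proof deletes one well-chosen direction from the design. It needs no distribution theory on manifolds and no separate analysis of diagonal and off-diagonal entries.

The link between minimum-norm least squares and ridge regression is well known; see \cite{BLLT}, \cite{HMRT} and \cite{CM}. The closest results to ours are those of \cite{DLLM}, who approximate the expected random projection by the matrix used below, and \cite{HX}, who describe the distribution of the estimator when $p$ is proportional to $n$ and the covariance matrix has bounded norm. Screening calls for an entrywise exponential bound at the scale $n/p$, with $p$ arbitrarily large and a growing condition number, and we prove this directly. The tools are also borrowed. Splitting a normal design along a direction given by the inverse covariance matrix comes from work on the debiased Lasso \citep{JM,BZ}. The use of the Sherman--Morrison formula in an eigenbasis is standard in random matrix theory, and \cite{DR} apply it to Gaussian projections.

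Section \ref{sec:method} recalls COLP and defines its population target. Section \ref{sec:theory} gives the counterexamples and the corrected theorems, and Section \ref{sec:end} concludes. All proofs are in the appendix.

\section{The COLP method and its population target}\label{sec:method}

We keep the notation of \cite{COLP}. The data are $n$ independent copies of $(\bm x,y)$, where $y=\bm x^\top\bm\beta+\epsilon$ and $\bm x\in\mathbb R^p$ with $p>n$. In matrix form, $Y=X\bm\beta+\bm\epsilon$. The active set $\cT=\{j:\beta_j\ne0\}$ has size $t$, and a proper subset $\cC=\{1,\dots,t_c\}$ of it is known. Put $\cD=\{t_c+1,\dots,p\}$, $\TD=\cT\setminus\cC$ and $t_d=|\TD|$. We abbreviate
\[
m=n-t_c,\qquad q=p-t_c,\qquad \bm b=\bm\beta_\cD,
\]
and index vectors in $\mathbb R^q$ by $\cD$.

Let $M_\cC$ be the orthogonal projection whose kernel is the column space of $X_\cC$. With $^+$ denoting the Moore--Penrose inverse, the COLP estimator is
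\[
\hat{\bm b}=(\hat\beta_j)_{j\in\cD}=(M_\cC X_\cD)^+Y .
\]
One retains either $\cS^\gamma=\{j\in\cD:|\hat\beta_j|>\gamma\}$, or the set $\cS_d$ of the $d$ indices with the largest $|\hat\beta_j|$, ties being broken by index.

Partition $\Sigma=\mathrm{cov}(\bm x)$ according to $(\cC,\cD)$, and let $\Gamma=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$. Define $\theta>0$ and $\bm\mu\in\mathbb R^q$ by
\begin{equation}\label{eq:mu}
\tr\{\theta\Gamma(I+\theta\Gamma)^{-1}\}=m,\qquad \bm\mu=\theta\Gamma(I+\theta\Gamma)^{-1}\bm b .
\end{equation}
For positive definite $\Gamma$ the trace increases from $0$ to $q>m$, so $\theta$ exists and is unique. The vector $\bm\mu$ is the population ridge coefficient with penalty $1/\theta$, after adjustment for $\bm x_\cC$. We shall see that COLP estimates $\bm\mu$, which need not have the same support as $\bm b$.

\section{Theoretical performance of COLP}\label{sec:theory}

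\subsection{The original statement and two counterexamples}

The assumptions of \cite{COLP} are as follows.
\begin{enumerate}[label=(A\arabic*),leftmargin=*,nosep]
\item $\bm x\sim N(\bm 0,\Sigma)$, and $\Sigma$ has unit diagonal.
\item $\epsilon$ is centered, sub-Gaussian and independent of $\bm x$.
\item $\mathrm E[\mathrm{var}(y\mid\bm x_\cC)]=O(1)$, and
\[
t\le c_tn^{\xi_t},\qquad \beta_{\min}=\min_{j\in\cT}|\beta_j|\ge c_\beta n^{-\xi_\beta},\qquad \mathrm{cond}(\Sigma)\le c_\lambda n^{\xi_\lambda},
\]
where $c_t,c_\beta>0$, $c_\lambda\ge1$ and $\xi_t,\xi_\beta,\xi_\lambda\ge0$ are constants with $\xi_t+2\xi_\beta+5\xi_\lambda<1$.
\end{enumerate}
As in that paper, the sub-Gaussian constant does not depend on $n$. Set
\[
a_n=\frac{n^{1-\xi_\beta-\xi_\lambda}}{p},\qquad \ell_n=\frac{n^{1-2\xi_\beta-5\xi_\lambda}}{\log n},
\]
and call a threshold $\gamma_n$ \emph{admissible} if $a_n/\sqrt{\log n}=o(\gamma_n)$ and $\gamma_n=o(a_n)$. Theorems 1 and 2 of \cite{COLP} make the following claims under (A1)--(A3), for some constant $C>0$.
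\begin{description}
\item[Claim I.] For every admissible $\gamma_n$, $P(\TD\subset\cS^{\gamma_n})\ge1-O\{\exp(-Cn^{-\xi_t}\ell_n)\}$.
\item[Claim II.] If $\log p=o(n^{-\xi_t}\ell_n)$ and $d_n\ge c_tn^{\xi_t}$, the same bound holds for $P(\TD\subset\cS_{d_n})$.
\end{description}
In both examples below, $\cC=\{1\}$ and $\epsilon\sim N(0,1)$. They satisfy (A1)--(A3) with $\xi_t=\xi_\beta=\xi_\lambda=0$, $c_t=c_\lambda=3$ and $c_\beta=1$, as well as the condition on $\log p$.

\begin{exm}\label{ex1}
Let $p=n^4$, let $\mathrm{cov}(x_2,x_3)=1/2$, and let all other pairs of predictors be uncorrelated. Take
\[
y=x_1+x_2-2x_3+\epsilon .
\]
Then $P(\TD\subset\cS^{\gamma_n})\to0$ for every admissible $\gamma_n$, and $P(\TD\subset\cS_{d_n})\to0$ for every $d_n=o(p)$.
\end{exm}

Thus both claims are false. Here $x_2$ is active but uncorrelated with $y$, which is the familiar obstacle to SIS \citep{SIS}. COLP inherits it because the rows of a very wide design are nearly orthogonal and of nearly equal length. The step that fails in \cite{COLP} is their Lemma 6, the imported off-diagonal bound. It would make the $(2,3)$ entry of $(M_\cC X_\cD)^+M_\cC X_\cD$ of size $o_P(n/p)$, whereas that entry equals $\{1/2+o_P(1)\}n/p$.

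\begin{exm}\label{ex2}
Let $p=n+1$, $\Sigma=I_p$ and $y=x_1+x_2+\epsilon$. Then $P(\TD\subset\cS_{d_n})\to0$ for every $d_n=o(n)$.
\end{exm}

This second failure has a different cause. A nearly square design amplifies the noise, and the eigenvalue bound in Lemma 3 of \cite{COLP} does not hold for it. We therefore restore an assumption made by \cite{HOLP}.
\begin{enumerate}[label=(A\arabic*),leftmargin=*,start=4]
\item $p\ge c_0n$ for a constant $c_0>1$.
\end{enumerate}

\subsection{The corrected sure screening property}

All our positive results follow from one estimate. It places no upper bound on $p$ or on $\|\bm\beta_\cC\|$.

\begin{thm}\label{thm1}
Under (A1)--(A4), there are constants $K,C>0$ such that, with $\delta_n=Ka_n/\sqrt{\log n}$,
\[
\max_{j\in\cD}P\bigl(|\hat\beta_j-\mu_j|>\delta_n\bigr)=O\{\exp(-2C\ell_n)\}.
\]
\end{thm}

We keep these $C$ and $\delta_n$, and write $\mu_{\min}=\min_{j\in\TD}|\mu_j|$. The hypothesis missing from Claim I is
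\begin{equation}\label{eq:B}
\liminf_{n\to\infty}\ \mu_{\min}/a_n>0 .
\end{equation}

\begin{thm}\label{thm2}
Assume (A1)--(A4). If \eqref{eq:B} holds, then for every admissible $\gamma_n$,
\[
P(\TD\subset\cS^{\gamma_n})\ge1-O\{\exp(-C\ell_n)\}.
\]
If \eqref{eq:B} fails, then $\liminf_nP(\TD\subset\cS^{\gamma_n})=0$ for some admissible $\gamma_n$.
\end{thm}

Under (A1)--(A4), the conclusion of Claim I is therefore equivalent to \eqref{eq:B}, so no weaker hypothesis can repair it. When it holds, it holds with an exponent larger by the factor $n^{\xi_t}$.

For the ranking rule, let $d^*=\min\{d:\TD\subset\cS_d\}$, and let $\nu(\tau)$ be the number of inactive $j$ with $|\mu_j|\ge\tau$.

\begin{thm}\label{thm3}
Assume (A1)--(A4) and $\log p=o(\ell_n)$. With probability $1-O\{\exp(-C\ell_n)\}$,
\[
t_d+\nu(\mu_{\min}+3\delta_n)\ \le\ d^*\ \le\ t_d+\nu(\mu_{\min}-3\delta_n).
\]
Under \eqref{eq:B}, the right-hand side is $t_d+O(n^{2\xi_\beta+4\xi_\lambda})$.
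\end{thm}

In particular, the conclusion of Claim II holds if every inactive $j$ has $|\mu_j|<\mu_{\min}-3\delta_n$. For the customary size $d_n=\lfloor n/\log n\rfloor$, condition \eqref{eq:B} is enough. The following consequences do not refer to $\bm\mu$.

\begin{cor}\label{cor}
Assume (A1)--(A4).
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every admissible $\gamma_n$, the set $\cS^{\gamma_n}$ contains at least one element of $\TD$ with probability $1-O\{\exp(-C\ell_n)\}$.
\item If $\Gamma_{ij}=0$ for all $i\in\TD$ and $j\in\cD\setminus\{i\}$, then Claims I and II hold.
\item Suppose $n^{1+\xi_\beta+2\xi_\lambda}=o(p)$, as is the case when $p\ge n^{3/2}$. Then the conclusion of Claim I holds if and only if
\[
\liminf_{n\to\infty}\ n^{\xi_\beta+\xi_\lambda}\min_{j\in\TD}\bigl|\mathrm{cov}(x_j,y\mid\bm x_\cC)\bigr|>0 .
\]
\end{enumerate}
\end{cor}

Theorem \ref{thm1} also shows that Claim I fails at every growth rate of $p$ allowed by (A4). Keep the correlations of Example \ref{ex1}. Inverting a $2\times2$ matrix shows that $\mu_2$ is a multiple of $(1+3\theta/4)\beta_2+\beta_3/2$. So $\mu_2=0$ when $\beta_2=1$ and $\beta_3=-2-3\theta/2$, and this coefficient is bounded by \eqref{eq:phi} below. Every admissible threshold then discards $x_2$ with probability tending to one.

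\section{Concluding remarks}\label{sec:end}

The sure screening theorem for COLP does not hold as originally stated. The method does remove the influence of $\bm\beta_\cC$, as \cite{COLP} observed, but it ranks the other predictors by the ridge coefficients $\mu_j$, and these can vanish at active indices. Our results do not contradict the simulations in that paper. The correlated designs in its Examples 3.2 and 3.3, where COLP clearly outperforms conditional SIS, have condition numbers of order $p$ and lie outside (A3). We prove nothing about such designs or about the iterative method FOLP.

\section*{Appendix}
\appendix

\section{Preliminaries}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We quote two standard inequalities.

\begin{lem}[\citealp{LM}, Lemma 1; \citealp{DS}, Theorem II.13]\label{lem:gauss}
Let $\tau>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
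\item If $\bm z\sim N(\bm 0,I_m)$ and $B$ is a fixed positive semidefinite matrix, then
\[
P\bigl(|\bm z^\top B\bm z-\tr B|>2\tau\|B\|_F+2\tau^2\|B\|\bigr)\le2e^{-\tau^2}.
\]
\item If $Z$ is $m\times k$ with independent $N(0,1)$ entries and $m\le k$, then
\[
P\bigl(\lambda_{\min}(ZZ^\top)^{1/2}<\sqrt k-\sqrt m-\tau\bigr)\le e^{-\tau^2/2}.
\]
\end{enumerate}
\end{lem}

The next reduction is the one used by \cite{COLP}. We include its proof.

\begin{lem}\label{lem:red}
Under (A1)--(A3), almost surely
\[
\hat{\bm b}=A^\top G^{-1}(A\bm b+\bm\eta),\qquad G=AA^\top,
\]
where $A$ is $m\times q$ with independent $N(\bm 0,\Gamma)$ rows, $\bm\eta$ is independent of $A$, and $\|\bm\eta\|\le\|\bm\epsilon\|$. If $\epsilon\sim N(0,1)$, then $\bm\eta\sim N(\bm 0,I_m)$.
\end{lem}

\begin{proof}
Write $M_\cC=QQ^\top$, where $Q$ is a function of $X_\cC$ with $m$ orthonormal columns. Put $A=Q^\top X_\cD$ and $\bm\eta=Q^\top\bm\epsilon$. Then $(M_\cC X_\cD)^+=A^+Q^\top$ and $Q^\top Y=A\bm b+\bm\eta$. The matrix $E=X_\cD-X_\cC\Sigma_{11}^{-1}\Sigma_{12}$ has independent $N(\bm 0,\Gamma)$ rows and is independent of $(X_\cC,\bm\epsilon)$. Hence $A=Q^\top E$ has the stated law conditionally on $(X_\cC,\bm\epsilon)$, and $A^+=A^\top G^{-1}$ almost surely. The last assertion follows by conditioning on $Q$.
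\end{proof}

Let $\lambda\le1\le\Lambda$ be the extreme eigenvalues of $\Sigma$, and let $\kappa=\Lambda/\lambda\le c_\lambda n^{\xi_\lambda}$. The matrix $\Gamma^{-1}$ is a principal submatrix of $\Sigma^{-1}$, and $\bm b^\top\Gamma\bm b\le\mathrm{var}(y\mid\bm x_\cC)$. Therefore
\begin{equation}\label{eq:basic}
\lambda I\preceq\Gamma\preceq\Lambda I,\qquad\Gamma_{jj}\le1,\qquad\bm b^\top\Gamma\bm b=O(1),\qquad\|\bm b\|=O(\lambda^{-1/2}).
\end{equation}
Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\Gamma$, and put $\phi(\tau)=\theta\tau/(1+\theta\tau)$. The definition of $\theta$ reads $\sum_k\phi(\lambda_k)=m$. Since $\phi$ is increasing and $\phi(\tau)/\tau$ is decreasing,
\begin{equation}\label{eq:phi}
\phi(\lambda)\le\frac mq\le\phi(\Lambda)\le\kappa\phi(\lambda),\qquad\text{and hence}\qquad\theta\le\frac{n}{\lambda(p-n)} .
\end{equation}

\section{Proof of the main theorems}

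Assume (A1)--(A4). We write $U\lesssim V$ if $U\le K'V$ outside an event of probability $O(e^{-c\ell_n})$. Here $K'$, $c>0$ and the implied constant depend only on the constants in the assumptions. For large $n$, $\ell_n$ lies between a positive power of $n$ and $n$. So a factor polynomial in $n$ in the probability is absorbed by decreasing $c$. Put
\[
\Delta=\frac{\sqrt{n\ell_n}}{\lambda p}.
\]

For a fixed unit vector $\bm v\in\mathbb R^q$, define
\[
A_0=A(I-\bm v\bm v^\top),\quad H=A_0A_0^\top,\quad s=(\bm v^\top\Gamma^{-1}\bm v)^{-1/2},\quad\bm z=sA\Gamma^{-1}\bm v,\quad\bm w=A\bm v-s\bm z .
\]
Then $G=H+(A\bm v)(A\bm v)^\top$. The entry $z_i$ has variance one, and its covariance with the $i$th row of $A$ is $s\bm v^\top$. It is thus uncorrelated with $w_i$ and with the $i$th row of $A_0$. By normality,
\begin{equation}\label{eq:indep}
\bm z\sim N(\bm 0,I_m)\ \text{ is independent of }\ (A_0,\bm w,\bm\eta),\qquad s^2+\mathrm{var}(w_i)=\bm v^\top\Gamma\bm v\le\Lambda .
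\end{equation}

\begin{lem}\label{lem:theta}
Uniformly in the choice of $\bm v$, we have $\|G^{-1}\|\le\|H^{-1}\|\lesssim1/(\lambda p)$ and $|\bm z^\top H^{-1}\bm z-\theta|\lesssim\Delta$.
\end{lem}

\begin{proof}
In an orthonormal basis of $\bm v^\perp$, the rows of $A_0$ have covariance at least $\lambda I_{q-1}$. So $G\succeq H\succeq\lambda ZZ^\top$ for a standard normal $m\times(q-1)$ matrix $Z$. By (A4) and $t_c=o(n)$, the difference $\sqrt{q-1}-\sqrt m$ is at least a constant times $\sqrt p$ for large $n$. Lemma \ref{lem:gauss}(ii), with $\tau$ equal to half this difference, gives the first bound.

Let $\hat\theta=\tr G^{-1}$. The Sherman--Morrison formula gives $0\le\tr H^{-1}-\hat\theta\le\|H^{-1}\|$. Applying Lemma \ref{lem:gauss}(i) given $H$, with $\tau=\sqrt{\ell_n}\le\sqrt n$, we obtain
\begin{equation}\label{eq:quad}
|\bm z^\top H^{-1}\bm z-\hat\theta|\lesssim\Delta .
\end{equation}

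It remains to compare $\hat\theta$ with $\theta$. Let $\bm v$ run through an orthonormal eigenbasis $\bm v_1,\dots,\bm v_q$ of $\Gamma$, and write $\bm z_k$ and $\theta_k$ for the corresponding $\bm z$ and $\bm z^\top H^{-1}\bm z$. Now $A\bm v_k=\sqrt{\lambda_k}\,\bm z_k$, so Sherman--Morrison gives
\[
\pi_k:=\lambda_k\bm z_k^\top G^{-1}\bm z_k=\frac{\lambda_k\theta_k}{1+\lambda_k\theta_k},\qquad\sum_k\pi_k=\tr(A^\top G^{-1}A)=m .
\]
Subtracting $\sum_k\phi(\lambda_k)=m$ yields $\sum_k\phi(\lambda_k)(1-\pi_k)(\theta_k-\theta)=0$. Thus $\theta$ is a weighted average of the $\theta_k$. By \eqref{eq:phi} and $\sum_k(1-\pi_k)=p-n$, the $k$th weight is at most $\kappa(1-\pi_k)/(p-n)$.

By \eqref{eq:quad}, each event $B_k=\{|\theta_k-\hat\theta|>K'\Delta\}$ has probability $O(e^{-c\ell_n})$. Since $p$ may be too large for a union bound, we average instead. From $(1-\pi_k)\theta_k=\bm z_k^\top G^{-1}\bm z_k$ and $\hat\theta\le n\|G^{-1}\|$,
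\[
|\theta-\hat\theta|\le K'\Delta+\|G^{-1}\|R,\qquad R=\frac{\kappa}{p-n}\sum_k\bigl(\|\bm z_k\|^2+n\bigr)\bm 1_{B_k}.
\]
The Cauchy--Schwarz inequality and (A4) give $\mathrm ER=O(\kappa ne^{-c\ell_n/2})$, so $R\lesssim1$ by Markov's inequality. Hence $|\theta-\hat\theta|\lesssim\Delta$, and \eqref{eq:quad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\bm\alpha=G^{-1}(A\bm b+\bm\eta)$, so that $\hat{\bm b}=A^\top\bm\alpha$. Put $\bm r=A_0\bm b+\bm\eta$ and $h=\bm v^\top(\bm b-\hat{\bm b})$. Separating the direction $\bm v$ on both sides of $G\bm\alpha=A\bm b+\bm\eta$ gives
\[
H\bm\alpha=\bm r+hA\bm v=\bm r+h(\bm w+s\bm z).
\]
Multiply by $\bm z^\top H^{-1}$ and subtract $s\theta h$. Since $\bm z^\top\bm\alpha=s\bm v^\top\Gamma^{-1}\hat{\bm b}$ and $\theta\bm b=(\Gamma^{-1}+\theta I)\bm\mu$, the result is the identity
\begin{equation}\label{eq:key}
s\bm v^\top(\Gamma^{-1}+\theta I)(\hat{\bm b}-\bm\mu)=\bm z^\top H^{-1}\bm r+h\,\bm z^\top H^{-1}\bm w+hs\,(\bm z^\top H^{-1}\bm z-\theta).
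\end{equation}

Fix $j\in\cD$, and take $\bm v=\bm f/\|\bm f\|$ with $\bm f=(\Gamma^{-1}+\theta I)^{-1}\bm e_j$, where $\bm e_j$ is the $j$th coordinate vector. The left side of \eqref{eq:key} becomes $(\hat\beta_j-\mu_j)/(\bm f^\top\Gamma^{-1}\bm f)^{1/2}$, and
\[
\bm f^\top\Gamma^{-1}\bm f=\bm e_j^\top\Gamma(I+\theta\Gamma)^{-2}\bm e_j\le\Gamma_{jj}\le1 .
\]
So it suffices to bound the right side.

By (A2), $\mathrm E\exp(c'\epsilon^2)\le2$ for some $c'>0$. Markov's inequality for $\exp(c'\|\bm\epsilon\|^2)$ then gives $\|\bm\eta\|\lesssim\sqrt n$. The vectors $\bm w$ and $A_0\bm b$ each have independent centered normal entries, with variances at most $\Lambda$ and $\Lambda\|\bm b\|^2=O(\kappa)$ respectively. Also $\bm b-\hat{\bm b}=(I-A^+A)\bm b-A^+\bm\eta$. Hence, by \eqref{eq:basic} and Lemmas \ref{lem:gauss}(i) and \ref{lem:theta},
\[
\|\bm w\|\lesssim\sqrt{\Lambda n},\qquad\|\bm r\|\lesssim\sqrt{\kappa n},\qquad|h|\le\|\bm b\|+\|G^{-1}\|^{1/2}\|\bm\eta\|\lesssim\lambda^{-1/2}.
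\]
By \eqref{eq:indep}, given $(A_0,\bm w,\bm\eta)$, the variables $\bm z^\top H^{-1}\bm r$ and $\bm z^\top H^{-1}\bm w$ are centered normal with standard deviations $\|H^{-1}\bm r\|$ and $\|H^{-1}\bm w\|$. The normal tail bound at $\sqrt{\ell_n}$ standard deviations and Lemma \ref{lem:theta} now give
\[
|\bm z^\top H^{-1}\bm r|\lesssim\sqrt\kappa\,\Delta,\qquad|\bm z^\top H^{-1}\bm w|\lesssim\sqrt\Lambda\,\Delta,\qquad s\,|\bm z^\top H^{-1}\bm z-\theta|\lesssim\sqrt\Lambda\,\Delta .
\]
Substituting in \eqref{eq:key} and using $1/\lambda\le\kappa$, we conclude that
\[
|\hat\beta_j-\mu_j|\lesssim\sqrt\kappa\,\Delta\le\frac{\kappa^{3/2}\sqrt{n\ell_n}}{p}\le c_\lambda^{3/2}\frac{a_n}{\sqrt{\log n}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Under \eqref{eq:B}, $\mu_{\min}-\delta_n>\gamma_n$ for large $n$. Apply Theorem \ref{thm1} and a union bound over the $O(n)$ indices in $\TD$.

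If \eqref{eq:B} fails, then $\mu_{\min}=o(a_n)$ along a subsequence. Let $\gamma_n=\mu_{\min}+a_n(\log n)^{-1/4}$ on this subsequence and $\gamma_n=a_n(\log n)^{-1/4}$ off it. This threshold is admissible. Along the subsequence, an index $j$ attaining $\mu_{\min}$ satisfies $|\hat\beta_j|\le\mu_{\min}+\delta_n\le\gamma_n$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
By a union bound, $\max_{j\in\cD}|\hat\beta_j-\mu_j|\le\delta_n$ with the stated probability. On this event, $\min_{i\in\TD}|\hat\beta_i|$ is within $\delta_n$ of $\mu_{\min}$. An inactive $j$ is therefore ranked before the last active index if $|\mu_j|\ge\mu_{\min}+3\delta_n$, and after it if $|\mu_j|<\mu_{\min}-3\delta_n$. This proves both inequalities.

By \eqref{eq:basic} and \eqref{eq:phi}, $\|\bm\mu\|^2\le\theta^2\Lambda\,\bm b^\top\Gamma\bm b=O(\kappa^2n^2/p^2)$. Under \eqref{eq:B}, for large $n$,
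\[
\nu(\mu_{\min}-3\delta_n)\le\nu(\mu_{\min}/2)\le4\|\bm\mu\|^2/\mu_{\min}^2=O(n^{2\xi_\beta+4\xi_\lambda}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:phi}, $\phi(\lambda)\beta_{\min}\ge m\beta_{\min}/(q\kappa)\ge c\,a_n$ for some $c>0$ and all large $n$.

(a) We have
\[
\|\bm b\|_1\max_{j\in\TD}|\mu_j|\ge\bm b^\top\bm\mu\ge\phi(\lambda)\|\bm b\|^2\ge\phi(\lambda)\beta_{\min}\|\bm b\|_1 .
\]
So $|\mu_j|\ge c\,a_n$ for some $j\in\TD$. Apply Theorem \ref{thm1} to this $j$.

(b) Each $\bm e_i$ with $i\in\TD$ is an eigenvector of $\Gamma$. Hence $\mu_i=\phi(\Gamma_{ii})\beta_i$ on $\TD$, and $\mu_j=0$ elsewhere. Thus $\mu_{\min}\ge c\,a_n$ and $\nu(\mu_{\min}-3\delta_n)=0$ for large $n$. Apply Theorems \ref{thm2} and \ref{thm3}.

(c) By \eqref{eq:phi}, $\theta\Lambda\to0$, so \eqref{eq:mu} gives $\theta\tr\Gamma\sim m$. The matrix $\Sigma_{22}-\Gamma$ has rank at most $t_c$ and norm at most $\Lambda\le\kappa$. Hence $\tr\Gamma=q-O(t_c\kappa)\sim p$, and $\theta\sim n/p$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
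\[
|\mu_j-\theta(\Gamma\bm b)_j|=\theta^2\bigl|\bm e_j^\top\Gamma^2(I+\theta\Gamma)^{-1}\bm b\bigr|\le\theta^2\Lambda\,(\Gamma_{jj}\,\bm b^\top\Gamma\bm b)^{1/2}=O(n^{2+\xi_\lambda}/p^2)=o(a_n).
\]
Since $(\Gamma\bm b)_j=\mathrm{cov}(x_j,y\mid\bm x_\cC)$, the condition in (c) is equivalent to \eqref{eq:B}, and Theorem \ref{thm2} applies. Finally, $p\ge n^{3/2}$ suffices because $\xi_\beta+2\xi_\lambda<1/2$.
\end{proof}

\section{Proof of the counterexamples}

These proofs use only Appendix A.

\begin{proof}[Proof for Example \ref{ex1}]
Here $\tr\Gamma=q$, so $\mathrm EG=qI$. Each entry of $G$ has variance at most $2\tr\Gamma^2=O(p)$. Thus $\|G/q-I\|_F=O_P(n/\sqrt p)=O_P(1/n)$, and so $\|qG^{-1}-I\|=O_P(1/n)$. Let $A_j$ be the column of $A$ with index $j\in\cD$. Lemma \ref{lem:gauss}(i) and a union bound give $\max_j\|A_j\|=O_P(\sqrt n)$. With $\tilde Y=A_2-2A_3+\bm\eta$ and $g_j=A_j^\top\tilde Y/\|\tilde Y\|$, it follows that
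\[
\max_{j\in\cD}\left|\frac{q\hat\beta_j}{\|\tilde Y\|}-g_j\right|\le\max_j\|A_j\|\,\|qG^{-1}-I\|=o_P(1).
\]
The vectors $\tilde Y,A_2,A_4,A_5,\dots,A_p$ are jointly normal and uncorrelated, because $\mathrm{cov}(x_2,x_2-2x_3)=0$. Hence they are independent, and $g_2,g_4,g_5,\dots,g_p$ are independent $N(0,1)$ variables.

Since $\|\tilde Y\|=O_P(\sqrt n)$, we get $\hat\beta_2=O_P(\sqrt n/p)$. An admissible $\gamma_n$ eventually exceeds $n/(p\sqrt{\log n})$, so $P(2\in\cS^{\gamma_n})\to0$.

Next fix $\tau>0$. The proportion of $j\ge4$ with $|g_j|>\tau+1$ converges in probability to a positive constant. For $d_n=o(p)$, therefore, $\limsup_nP(2\in\cS_{d_n})\le P(|g_2|>\tau)$. Letting $\tau\to\infty$ gives $P(2\in\cS_{d_n})\to0$.

Lastly, the $(2,3)$ entry of $(M_\cC X_\cD)^+M_\cC X_\cD=A^\top G^{-1}A$ is
\[
\{A_2^\top A_3+O_P(1)\}/q=\{1/2+o_P(1)\}n/p .\qedhere
\]
\end{proof}

\begin{proof}[Proof for Example \ref{ex2}]
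Now $A$ is a standard normal $m\times(m+1)$ matrix, and $\hat{\bm b}=A^+A\bm b+A^+\bm\eta$ with $\|A^+A\bm b\|\le1$. The law of $A^+\bm\eta$ is rotation invariant. Its squared norm $\bm\eta^\top G^{-1}\bm\eta$ has the law of $\|\bm\eta\|^2(G^{-1})_{11}$. Moreover, $1/(G^{-1})_{11}$ is the squared distance from the first row of $A$ to the span of the other rows, which is $\chi^2_2$ distributed.

Thus $A^+\bm\eta$ has the law of $\rho_n\bm g$, where $\bm g\sim N(\bm 0,I_q)$ and $\rho_n$ converges in distribution to $(\chi_2^2)^{-1/2}$, a finite and positive variable. Consequently $\hat\beta_2=O_P(1)$. For $d_n=o(n)$, however, the $d_n$th largest of $|\hat\beta_3|,\dots,|\hat\beta_p|$ tends to infinity in probability. Hence $P(2\in\cS_{d_n})\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2020)]{BLLT}
P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA}, 117:30063--30070, 2020.

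\bibitem[Barut et~al.(2016)]{CSIS}
E.~Barut, J.~Fan and A.~Verhasselt. Conditional sure independence screening. \emph{J. Amer. Statist. Assoc.}, 111:1266--1277, 2016.

\bibitem[Bellec and Zhang(2022)]{BZ}
P.~C. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. \emph{Bernoulli}, 28:713--743, 2022.

\bibitem[Cheng and Montanari(2024)]{CM}
C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 52:2879--2912, 2024.

\bibitem[Davidson and Szarek(2001)]{DS}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, pages 317--366. North-Holland, 2001.

\bibitem[Derezi\'nski et~al.(2020)]{DLLM}
M.~Derezi\'nski, F.~Liang, Z.~Liao and M.~W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

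\bibitem[Derezi\'nski and Rebrova(2022)]{DR}
M.~Derezi\'nski and E.~Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

\bibitem[Fan and Lv(2008)]{SIS}
J.~Fan and J.~Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B}, 70:849--911, 2008.

\bibitem[Han and Xu(2023)]{HX}
Q.~Han and X.~Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044, 2023.

\bibitem[Hastie et~al.(2022)]{HMRT}
T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.}, 50:949--986, 2022.

\bibitem[Javanmard and Montanari(2018)]{JM}
A.~Javanmard and A.~Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.}, 46:2593--2622, 2018.

\bibitem[Laurent and Massart(2000)]{LM}
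B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.

\bibitem[Wang and Leng(2016)]{HOLP}
X.~Wang and C.~Leng. High dimensional ordinary least squares projection for screening variables. \emph{J. R. Stat. Soc. B}, 78:589--611, 2016.

\bibitem[Wang et~al.(2021)]{WLB}
X.~Wang, C.~Leng and T.~Boot. Wang and Leng (2016), High-dimensional ordinary least-squares projection for screening variables [correction]. \emph{J. R. Stat. Soc. B}, 83:880--881, 2021. doi:10.1111/rssb.12427.

\bibitem[Zhang et~al.(2019)]{COLP}
N.~Zhang, W.~Jiang and Y.~Lan. Conditional variable screening via ordinary least squares projection. arXiv:1910.11291, 2019.

\end{thebibliography}
\end{document}
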